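\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\VI}{VI}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uN}{u^{\mathrm N}}
\newcommand{\uM}{u^{\mathrm M}}
\newcommand{\uO}{u^{\mathrm O}}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Sharp Bounds on the Gain and Loss from Cooperation in Concave Differential Games with Piecewise Constant Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
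\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} This paper compares the payoffs at the noncooperative Nash equilibrium (NNE) and at the open-loop mixed Nash equilibrium (MNE) of the density-constrained differential games of Gou, Huang, Kang and Yao, when $n$ markets choose densities for $l$ periods and the demand is carried from each period to the next. We assume that each period is a full potential game, that the total payoff is uniformly concave with condition number at most $\kappa$, and that the payoffs in empty markets are bounded above. The largest possible gain from cooperation per unit of market impact is determined exactly for all $n$, $l$ and $\kappa$. We then measure an outcome by its shortfall from what the firms could earn in empty markets. For fixed $n$ and $\kappa>1$, the worst ratio of the NNE shortfall to the MNE shortfall is asymptotic to $(\kappa-1)^2(\ln l)^2/\pi^2$. Cooperation can also backfire: the worst reverse ratio is asymptotic to the same quantity multiplied by $1/12$ for $n=2$, by $1/5$ for $n=3$, and by $(n-2)(3n-2)/(4n^2)$ for $n\geq4$. Finally, if past densities act on later payoffs through at most $d$ linear statistics, then for fixed $n\geq2$ and $\kappa>1$ both worst ratios have the exact order $(1+\min\{d,\ln l\})^2$.

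\medskip
\noindent{\bf Keywords:} Differential game; Density constraint; Price of anarchy; Price of collusion; Triangular truncation.
\end{minipage}
\end{center}

\section{Introduction}
Let $N=\{1,\dots,n\}$ index the markets and $L=\{1,\dots,l\}$ the periods. We use the following notation.
\begin{itemize}
\item $H=L^2([a,b],\mathbb R)$, and $U=\{v\in H: v\geq0,\ \int_a^bv(x)dx=1\}$ is the set of densities;
\item $1_\Delta$ and $|\Delta|$: the indicator function and the length of an interval $\Delta$;
\item $\ii$: the imaginary unit; $\ee$: a vector with all entries equal to $1$; $\sgn$: the sign function, with $\sgn0=0$;
\item $I$: the identity; $R^*$: the adjoint of $R$; $R\leq R'$: $R'-R$ is positive semidefinite;
\item $Z\circ R$: the block operator $(Z_{mk}R_{mk})$, for a scalar matrix $Z$ and a block operator $R$;
\item $\Pi=\frac1n\ee\ee^\top$: the orthogonal projection of $\mathbb C^n$ onto the constant vectors.
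\end{itemize}

\citet{GHKY} introduced differential games among $n$ markets, each populated by a continuum of firms. The firms of a market are described by a density over production quantities, which may be revised at finitely many dates, and the demand follows a linear differential equation in $H$. At a noncooperative Nash equilibrium (NNE) every firm acts alone. At a mixed Nash equilibrium (MNE) the firms of each market cooperate, while the markets compete with one another. These authors study existence, uniqueness and stability of each equilibrium, with a view to the choice between competition and cooperation. They do not compare the payoffs at the two equilibria. Their Cournot model shows why the revision dates should matter in such a comparison.

\begin{example}\label{ex:cournot}
In a single market, let $u(t)\in U$ be constant on each period, and let $y(t)=\int_a^bxu(t,x)dx$ be the aggregate production. As in \citet[Example 1.1]{GHKY}, let the demand and the price be given by
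\[
\dot X=\varsigma_1X-\varsigma_2y+\varsigma_0\qquad\text{and}\qquad\varsigma_3X+\varsigma_4y+\varsigma_5u+\varsigma_6 .
\]
A firm producing $x$ earns $x$ times the difference between the price and the unit cost $\varsigma_7$. With one period, the linear map from densities to payoffs is self-adjoint, so the game has a potential. With two periods this symmetry is lost whenever $\varsigma_2\varsigma_3\neq0$, because early production moves the late price while late production does not move the early price. A cartel takes the first effect into account, and a single small firm does not.
\end{example}

This leads to our question. \emph{How much can the firms gain, or lose, by cooperating within their markets, and how does the answer depend on the number of revision dates?}

For static nonatomic games, questions of this kind belong to the theory of the price of anarchy. For separable affine costs this price is $4/3$ \citep{RT}, and \citet{CS} extended the bound to symmetric interactions. The closest result to ours is that of \citet{Per}, who bounded the price of anarchy for an asymmetric cost matrix $P$ in terms of $\|S^{-1/2}PS^{-1/2}\|$, where $S$ is the symmetric part of $P$. In her theorem this norm is a given parameter. \citet{Har} considered successive rounds of routing with separable affine costs, where the ratio is at most $4$ for any number of rounds. \citet{HTW} introduced the price of collusion, and \citet{CCS} bounded the inefficiency of competing coalitions by a constant for separable affine costs. Prices of anarchy have also been studied for scalar linear-quadratic differential games \citep{BZ} and for dynamic Cournot--Nash games \citep{ABJ}. We know of no earlier result giving the worst-case dependence on the number of periods for general causal interactions.

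Our starting point is that the total payoff depends on a self-adjoint operator $S$, whereas a single firm responds to the triangular truncation of $S$ in time. The norm of triangular truncation grows logarithmically \citep{KP}, with leading term $\frac1\pi\ln l$ \citep{ACN,Mat}, and \citet{Osw} used this growth to study the SOR iteration. To obtain sharp statements about equilibria, we estimate the truncation in the norm defined by $S$ itself, separate own-market effects from cross-market effects, and realize the extremal vectors as equilibrium densities.

All our results are proved under Assumption \ref{as}: each period is a full potential game, the total payoff is uniformly concave with condition number at most $\kappa$, and the payoffs in empty markets are bounded above. There are three main results.
\begin{itemize}
\item The gain from cooperation is at most $1/(4\sin^2\phi)$ times the market impact of the competing firms, where $\phi\in(0,\pi/2]$ solves
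\begin{equation}\label{phi}
\cot\phi=\frac{\kappa-1}{l}\sum_{1\leq j\leq l/2}\cot\frac{j\pi-\phi}{l}.
\end{equation}
This constant is the best possible for all $n$, $l$ and $\kappa$ (Theorem \ref{thm:gain}).
\item For fixed $n\geq2$ and $\kappa>1$, the worst-case ratios between the shortfalls at the NNE, the MNE and the optimum grow like $(\ln l)^2$. We find the leading constant of each of the four ratios, including the price of anarchy and the price of collusion (Theorem \ref{thm:ratio}).
\item For fixed $n\geq2$ and $\kappa>1$, the four ratios have the exact order $(1+\min\{d,\ln l\})^2$ over games in which the past acts on the future through at most $d$ linear statistics (Theorem \ref{thm:memory}). Thus unbounded inefficiency requires demand of unbounded dimension.
\end{itemize}

Section 2 formulates the games. Sections 3, 4 and 5 prove the three results in turn, and Section 6 lists some remaining questions.

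\section{Preliminaries}
Fix dates $s=T_0<\dots<T_l=T$ and put $h_m=T_m-T_{m-1}$. A profile $u=(u_{im})_{i\in N,m\in L}$ is a point of $\mathcal U=U^{nl}$. We regard $\mathcal U$ as a subset of $\mathcal H=H^{nl}$, with the inner product $\langle u,v\rangle=\sum_{i,m}h_m\langle u_{im},v_{im}\rangle_H$ inherited from $L^2([s,T],H^n)$. The demand in market $i$ is the continuous solution of
\[
\dot X_i(t)=A_i(t)X_i(t)+\sum_{j\in N}B_{ij}(t)u_{jm}+f_i(t)\quad(T_{m-1}<t<T_m),\qquad X_i(s)=\xi_i,
\]
and the payoffs of the production quantities in period $m$ are
\[
V_{im}(u)=\alpha_{im}+\int_{T_{m-1}}^{T_m}\big(E_i(t)X_i(t)+F_i(t)u_{im}\big)dt+G_{im}X_i(T_m)\in H.
\]
Here $A_i,B_{ij},E_i,F_i,G_{im}$ take values in the bounded operators on $H$, and $f_i,\xi_i,\alpha_{im}$ take values in $H$. The time-dependent coefficients extend continuously to each closed period. The weighted aggregate payoff of market $i$ is $W_i(u)=\sum_m\langle u_{im},V_{im}(u)\rangle_H$, and the total payoff is $W=\sum_iW_i$.

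\begin{prob}\label{pN}
Find an NNE, that is, $\uN\in\mathcal U$ with $\langle V_{im}(\uN),v-\uN_{im}\rangle_H\leq0$ for all $v\in U$, $i\in N$ and $m\in L$.
\end{prob}

\begin{prob}\label{pM}
Find an MNE, that is, $\uM\in\mathcal U$ such that, for each $i\in N$, the densities $(\uM_{im})_{m\in L}$ maximize $W_i$ over $U^l$ when those of the other markets are fixed.
\end{prob}

We also write $\uO$ for a maximizer of $W$ over $\mathcal U$ and call it the optimum.

\begin{remark}
Our formulation differs from that of \citet{GHKY} in two respects. First, their Section 5 gives each period its own initial demand, which makes the periods independent, whereas we carry the demand over. Second, their Problem 2.1 asks that no quantity in use earn less than the average. Our NNE has this property, but the property alone says nothing about unused quantities. We therefore take their variational inequality (Problem 3.1 there) as the definition. We reverse its sign, so that competing and cooperating firms maximize the same payoffs.
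\end{remark}

Let $\overline V_{im}=\operatorname{ess\,sup}V_{im}(0)$ be the best payoff available in empty markets. When these numbers are finite, we can write
\[
V_{im}(u)=\overline V_{im}-h_m(Pu+Q)_{im},
\]
where $P$ is a bounded operator on $\mathcal H$ and $\operatorname{ess\,inf}Q_{im}=0$ for all $i,m$. We denote the blocks of $P$ with respect to periods by $P_{mk}$, and those with respect to markets and periods by $P_{im,jk}$. The operator $P$ is \emph{causal}: $P_{mk}=0$ for $k>m$. Set
\[
S=\tfrac12(P+P^*),\qquad K=\tfrac12(P-P^*),\qquad\|u\|_S^2=\langle Su,u\rangle .
\]

\begin{assumption}\label{as}
The numbers $\overline V_{im}$ are finite, each $P_{mm}$ is self-adjoint, and $\epsilon I\leq S\leq\kappa\epsilon I$ for some $\epsilon>0$.
\end{assumption}

The second condition says that each period, given the past, is a full potential game \citep[Remark 3.1]{GHKY}. The third says that $W$ is uniformly concave with condition number at most $\kappa$. Let $\mathcal G(n,l,\kappa)$ be the class of games, with arbitrary dates, that satisfy Assumption \ref{as}. Dividing the payoffs by $\epsilon$, we always take $\epsilon=1$. Causality and the self-adjointness of $P_{mm}$ give the identity on which the paper rests:
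\begin{equation}\label{KS}
K_{mk}=\sgn(m-k)\,S_{mk}.
\end{equation}

\begin{defn}
The \emph{market impact} of $u\in\mathcal U$ is $\|u\|_S^2=\sum_{i,m}\langle u_{im},V_{im}(0)-V_{im}(u)\rangle_H$, the payoff that the firms lose through their own presence. The \emph{shortfall} of $u$ is
\[
C(u)=\sum_{i,m}\overline V_{im}-W(u)=\|u\|_S^2+\langle Q,u\rangle>0.
\]
\end{defn}

Like the equilibria, both quantities are unchanged when constants are added to the payoffs. The shortfall is the usual social cost of the game with affine costs $Pu+Q$.

For an operator $R$ on $\mathcal H$, let $R^\circ$ be its own-market part, obtained by deleting the blocks $R_{im,jk}$ with $i\neq j$. Then $\|R^\circ\|\leq\|R\|$ and $I\leq S^\circ\leq\kappa I$. Let $\VI(R,Q)$ be the problem of finding $u\in\mathcal U$ with $\langle Ru+Q,z-u\rangle\geq0$ for all $z\in\mathcal U$. We use two standard facts.
\begin{itemize}
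\item[(a)] If $\langle Rv,v\rangle\geq\|v\|^2$ on $\mathcal H$, then $\VI(R,Q)$ has a unique solution for each $Q\in\mathcal H$, and this solution is a $1$-Lipschitz function of $Q$ \citep{LS}.
\item[(b)] If $u\in\mathcal U$ and each $(Ru+Q)_{im}$ is a constant function, then $u$ solves $\VI(R,Q)$. This holds because all densities have mass one.
\end{itemize}

\begin{lemma}\label{lem:vi}
Under Assumption \ref{as}, the profiles $\uN$, $\uM$ and $\uO$ exist and are unique. They solve $\VI(P,Q)$, $\VI(M,Q)$ and $\VI(2S,Q)$ respectively, where
\[
M=P+(P^\circ)^*=S+S^\circ+K-K^\circ .
\]
In particular, $\uM=\uO$ if $P=P^\circ$.
\end{lemma}
\begin{proof}
Since $\mathcal U$ is a product, Problem \ref{pN} is $\VI(P,Q)$. As a function of the densities of market $i$, the function $-W_i$ is convex, and its gradient is the component of $Mu+Q$ in that market. Hence Problem \ref{pM} is $\VI(M,Q)$. Likewise, $C$ is convex with gradient $2Su+Q$. Now apply (a).
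\end{proof}

The next lemma lets us construct games by prescribing $P$ and $Q$.

\begin{lemma}\label{lem:real}
Let $T_m=m$. Suppose that $P$ is causal, each $P_{mm}$ is self-adjoint, $I\leq S\leq\kappa I$, and $\operatorname{ess\,inf}Q_{im}=0$ for all $i,m$. Then $(P,Q)$ comes from a game in $\mathcal G(n,l,\kappa)$ whose operator coefficients have norm at most $2\kappa$.
\end{lemma}
\begin{proof}
Choose isometries $J_{jk}:H\to H$ with mutually orthogonal ranges. Let $A_i,E_i,F_i,f_i,\xi_i$ vanish, and let $B_{ij}=J_{jk}$ in period $k$. Then $X_i(T_m)=\sum_j\sum_{k\leq m}J_{jk}u_{jk}$. Taking $\alpha_{im}=-Q_{im}$ and $G_{im}=-\sum_{j,k}P_{im,jk}J_{jk}^*$ gives $V_{im}(u)=-(Pu+Q)_{im}$. Finally, $\|G_{im}\|\leq2\|S\|$ because $P_{mk}=(1+\sgn(m-k))S_{mk}$.
\end{proof}

Our extremal games use only two groups of production quantities. Given $\beta>0$, split $[a,b]$ into intervals $\Delta_0,\Delta_1$ with $|\Delta_0|=\beta^2|\Delta_1|$, and define the real-linear map
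\[
\iota:\mathbb C\to H,\qquad\iota(w)=|\Delta_0|^{-1}\big((\re w)1_{\Delta_0}+\beta(\im w)1_{\Delta_1}\big).
\]
Then $\langle\iota(w),\iota(w')\rangle_H=|\Delta_0|^{-1}\re(w\overline{w'})$. The functions $\iota(1)$ and $\iota(\ii\beta)$ are the uniform densities on $\Delta_0$ and $\Delta_1$, and
\begin{equation}\label{tie}
\iota(w)\text{ is constant}\iff\re w=\beta\im w .
\end{equation}
Take $T_m=m$ and apply $\iota$ coordinatewise to $\mathbb C^l\otimes\mathbb C^n$. Let $p$ be a causal complex matrix on this space, with Hermitian blocks $p_{mm}$ and with $I\leq\frac12(p+p^*)\leq\kappa I$. Define its \emph{lift} $P$ by $P\iota(w)=\iota(pw)$ on the range of $\iota$ and by $P=I$ on the orthogonal complement. Then $P$ satisfies the hypotheses of Lemma \ref{lem:real}, and $P^*$ and $P^\circ$ act on the range of $\iota$ as $p^*$ and $p^\circ$.

\section{The Exact Gain from Cooperation}
In this section we bound $W(\uM)-W(\uN)$. We need two lemmas. They follow the method of \citet{Mat}, who used circulant structure to compute norms of Schur multipliers. Operators on $\mathcal H$ are extended to its complexification where necessary.

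\begin{lemma}\label{lem:schur}
Let $I\leq S\leq\kappa I$ be written in blocks with respect to a finite orthogonal decomposition. Let $Z=Z_+-Z_-$, where $Z_\pm$ are positive semidefinite scalar matrices with constant diagonals $z_\pm$. Then $Z\circ S\leq(\kappa z_+-z_-)I$.
\end{lemma}
\begin{proof}
For a vector $y$, we have $(yy^*)\circ R=\operatorname{diag}(y)R\operatorname{diag}(y)^*$. Hence the maps $R\mapsto Z_\pm\circ R$ preserve order. Therefore $Z_+\circ S\leq\kappa z_+I$ and $Z_-\circ S\geq z_-I$.
\end{proof}

For $\psi\in(0,\pi/2]$, define a Hermitian $l\times l$ matrix and a number by
\[
Z^\psi_{mk}=-\cot\psi-\ii\sgn(m-k),\qquad\sigma_l(\psi)=\frac1l\sum_{1\leq j\leq l/2}\cot\frac{j\pi-\psi}{l}.
\]

\begin{lemma}\label{lem:spec}
The positive and negative parts of $Z^\psi$ have the constant diagonals $\sigma_l(\psi)$ and $\sigma_l(\psi)+\cot\psi$. Moreover, $\sigma_l(\psi)=\frac1\pi\ln l+O(1)$ uniformly in $l$ and $\psi$.
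\end{lemma}
\begin{proof}
Let $c=\cot\psi$. For $j\in L$, put $\zeta=e^{2\ii(\psi-j\pi)/l}$, so that $\zeta\neq1$ and $(c-\ii)\zeta^l=c+\ii$. Then
\[
\sum_{k=1}^lZ^\psi_{mk}\zeta^k=-(c+\ii)\frac{\zeta^m-\zeta}{\zeta-1}-c\zeta^m-(c-\ii)\frac{\zeta^{l+1}-\zeta^{m+1}}{\zeta-1}
=-\ii\,\frac{\zeta+1}{\zeta-1}\,\zeta^m=\zeta^m\cot\frac{j\pi-\psi}{l}.
\]
This gives $l$ distinct eigenvalues, of which the positive ones are those with $j\leq l/2$. All entries of the normalized eigenvectors have modulus $l^{-1/2}$, so the positive part has diagonal $\sigma_l(\psi)$. The statement for the negative part follows from $Z^\psi_{mm}=-c$. Since $|\cot x-1/x|\leq1$ on $(0,\pi/2]$, we have $\sigma_l(\psi)=\sum_{j\leq l/2}(j\pi-\psi)^{-1}+O(1)$, which gives the last claim.
\end{proof}

The function $\sigma_l$ is continuous, nonnegative and nondecreasing, while $\cot$ decreases from $+\infty$ to $0$ on $(0,\pi/2]$. Hence \eqref{phi} has exactly one solution $\phi$. Put
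\[
\gamma=\cot\phi=(\kappa-1)\sigma_l(\phi)=(\kappa-1)\big(\tfrac1\pi\ln l+O(1)\big).
\]

\begin{thm}\label{thm:gain}
Every game in $\mathcal G(n,l,\kappa)$ satisfies
\begin{equation}\label{gain}
W(\uM)-W(\uN)\leq W(\uO)-W(\uN)\leq\frac{1+\gamma^2}{4}\,\|\uN\|_S^2 .
\end{equation}
For all $n$, $l$ and $\kappa$, the constant is the best possible, even as a bound for $W(\uM)-W(\uN)$. If $l\geq2$ and $\kappa>1$, some game gives equality throughout.
\end{thm}
\begin{proof}
\textbf{Upper bound.} By \eqref{KS} and Lemmas \ref{lem:schur} and \ref{lem:spec},
\[
-\gamma S-\ii K=Z^\phi\circ S\leq\big((\kappa-1)\sigma_l(\phi)-\gamma\big)I=0 .
\]
Complex conjugation gives $\ii K\leq\gamma S$ as well. Thus the skew-adjoint operator $\widetilde K=S^{-1/2}KS^{-1/2}$ has norm at most $\gamma$. Since $S^{-1/2}PS^{-1/2}=I+\widetilde K$ and $\langle\widetilde Kv,v\rangle=0$ on $\mathcal H$,
\begin{equation}\label{sector}
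\langle Pu,z\rangle\leq(1+\|\widetilde K\|^2)^{1/2}\|u\|_S\|z\|_S\qquad(u,z\in\mathcal H).
\end{equation}
We conclude with the standard variational argument \citep{Per,CSS}. For $u=\uN$ and $z\in\mathcal U$, Lemma \ref{lem:vi} gives $C(u)\leq\langle Pu+Q,z\rangle$. Hence
\begin{equation}\label{gain2}
W(z)-W(u)=C(u)-C(z)\leq\langle Pu,z\rangle-\|z\|_S^2\leq\tfrac14(1+\|\widetilde K\|^2)\|u\|_S^2 .
\end{equation}

\textbf{Sharpness.} It suffices to treat $n=1$, because $n$ independent copies of a market have the same gain per unit of impact. Suppose first that $l\geq2$ and $\kappa>1$, so that $\gamma>0$. Let $\Pi_+$ be the spectral projection of $Z^\phi$ for its positive eigenvalues, and set
\[
\hat p=I+(\kappa-1)\Pi_+^\top,\qquad p_{mk}=(1+\sgn(m-k))\,\hat p_{mk}.
\]
Then $p$ is causal with real diagonal, and its Hermitian part $\hat p$ lies between $I$ and $\kappa I$. For each $m$,
\[
\big((Z^\phi\circ\hat p)\ee\big)_m=(Z^\phi\hat p^\top)_{mm}=-\gamma+(\kappa-1)\sigma_l(\phi)=0 .
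\]
Since $Z^\phi\circ\hat p=-\gamma\hat p-\ii(p-\hat p)$, this means that
\begin{equation}\label{eig}
p\ee=(1+\ii\gamma)\hat p\ee .
\end{equation}
Let $P$ be the lift of $p$ with $\beta=\gamma$. The profiles $u=\iota(\ee)$ and $z=\iota(\frac{1+\ii\beta}{2}\ee)$ belong to $\mathcal U$, and \eqref{eig} says that $Pu=2Sz$. Define $Q$ by adding to $-Pu$, in each period, the constant that makes its essential infimum zero. By (b), we have $u=\uN$ and $z=\uO=\uM$. The gradient of $C$ at $z$ is orthogonal to $u-z$, so
\[
W(z)-W(u)=\|u-z\|_S^2=\Big|\frac{1-\ii\gamma}{2}\Big|^2\|u\|_S^2=\frac{1+\gamma^2}{4}\|u\|_S^2 .
\]
If $l=1$ or $\kappa=1$, then $\gamma=0$. Take $p=I$ and any $\beta>0$, and define $u$, $z$ and $Q$ as before. Then $u=\uN$ and $W(\uM)-W(u)\geq W(z)-W(u)=\langle u,z\rangle-\|z\|^2=\frac{1-\beta^2}{4}\|u\|_S^2$. Let $\beta\to0$.
\end{proof}

\begin{example}
For $l=2$ and $l=3$, the double and triple angle formulas solve \eqref{phi}. They give $\cot^2\frac{\pi-\phi}{2}=\frac1\kappa$ and $\cot^2\frac{\pi-\phi}{3}=\frac{\kappa+8}{3\kappa}$ respectively. The best constants in \eqref{gain} for one, two and three periods are therefore
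\[
\frac14,\qquad\frac{(\kappa+1)^2}{16\kappa},\qquad\frac{(\kappa+2)^3}{108\kappa}.
\]
The first is the constant behind the static bound $4/3$ \citep{CSS}. For fixed $\kappa>1$ and $l\to\infty$, the constant is asymptotic to $(\kappa-1)^2(\ln l)^2/(4\pi^2)$.
\end{example}

\section{Prices of Anarchy and Collusion}
In this section we compare the NNE and the MNE in both directions. Let $\mathcal R_1(l),\dots,\mathcal R_4(l)$ be the suprema over $\mathcal G(n,l,\kappa)$ of the four ratios
\begin{equation}\label{ratios}
\frac{C(\uN)}{C(\uO)},\qquad\frac{C(\uN)}{C(\uM)},\qquad\frac{C(\uM)}{C(\uO)},\qquad\frac{C(\uM)}{C(\uN)} .
\end{equation}
The first is the price of anarchy, and the last is the price of collusion within markets. Define
\[
\chi_1=\chi_2=1,\qquad\chi_3=\Big(1-\frac1n\Big)^2,\qquad
\chi_4=\begin{cases}\dfrac{(n-1)^2}{4(2n-1)},&n\leq3,\\[3mm]\dfrac{(n-2)(3n-2)}{4n^2},&n\geq4.\end{cases}
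\]

\subsection{Upper Bounds}
\begin{lemma}\label{lem:up}
Let Assumption \ref{as} hold.
\begin{itemize}
\item[(i)] $C(\uN)\leq(2+\|K\|^2)\,C(z)$ for every $z\in\mathcal U$.
\item[(ii)] Let $\theta=1$ and $z\in\mathcal U$, or let $0<\theta<1$ and $z=\uN$. Then
\[
C(\uM)\leq\frac{\Theta^2}{4\theta(2-\theta)}\,C(z),\qquad\text{where }\Theta=\|\theta K-K^\circ\|+3\kappa .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) This is a form of the bound of \citet{Per}. Let $u=\uN$. By \eqref{sector} and $\|\widetilde K\|\leq\|K\|$,
\[
C(u)\leq\langle Q,z\rangle+\langle Pu,z\rangle\leq\langle Q,z\rangle+\tfrac12\|u\|_S^2+\tfrac12(1+\|K\|^2)\|z\|_S^2 .
\]
The claim follows because $Q\geq0$ and $\|u\|_S^2\leq C(u)$.

(ii) Let $u=\uM$. Testing $\VI(M,Q)$ with $z$ and using $S^\circ\geq I$, we get
\[
\langle Q,u\rangle+\|u\|_S^2+\|u\|^2\leq\langle Q,z\rangle+\langle(S+S^\circ+K-K^\circ)u,z\rangle .
\]
If $z=\uN$, testing $\VI(P,Q)$ with $u$ gives $\langle Q,z\rangle\leq\langle Q,u\rangle+\langle(S-K)u,z\rangle$. Add $1-\theta$ times this inequality to the previous one; for $\theta=1$ nothing is added. Since $\|(2-\theta)S+S^\circ\|\leq3\kappa$,
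\[
\theta\langle Q,u\rangle+\|u\|_S^2+\|u\|^2\leq\theta\langle Q,z\rangle+\Theta\|u\|\|z\| .
\]
Now $\|u\|_S^2\geq\theta\|u\|_S^2+(1-\theta)\|u\|^2$, so
\[
\theta C(u)\leq\theta\langle Q,z\rangle+\Theta\|u\|\|z\|-(2-\theta)\|u\|^2\leq\theta\langle Q,z\rangle+\frac{\Theta^2}{4(2-\theta)}\|z\|_S^2 .
\]
Finally, $\Theta^2\geq4\geq4\theta(2-\theta)$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $\Lambda_l=(\kappa-1)\sigma_l(\pi/2)$. Under Assumption \ref{as}, $\|K\|\leq\Lambda_l$, and $\|\theta K-K^\circ\|\leq(\theta+1-\frac2n)\Lambda_l$ for $\theta\geq\frac1n$.
\end{lemma}
\begin{proof}
Let $Z=Z^{\pi/2}$, whose positive and negative parts $Z_\pm$ both have diagonal $\sigma_l(\pi/2)$. Lemma \ref{lem:schur} gives $-\ii K=Z\circ S\leq\Lambda_lI$, and complex conjugation gives $\ii K\leq\Lambda_lI$.

For the second bound, write $Y=\theta\ee\ee^\top-I=Y_+-Y_-$, with $Y_+=(n\theta-1)\Pi$ and $Y_-=I-\Pi$. In blocks with respect to periods and markets, $-\ii(\theta K-K^\circ)=(Z\otimes Y)\circ S$, and
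\[
Z\otimes Y=(Z_+\otimes Y_++Z_-\otimes Y_-)-(Z_+\otimes Y_-+Z_-\otimes Y_+).
\]
Both brackets are positive semidefinite with diagonal $(\theta+1-\frac2n)\sigma_l(\pi/2)$. Apply Lemma \ref{lem:schur} and conjugate again.
\end{proof}

\subsection{Lower Bounds and Sharp Asymptotics}
Call $g(\zeta)=\sum_{j\geq0}g_j\zeta^j$ \emph{admissible} if it is holomorphic near the closed unit disc, $g_0$ is real, and $1\leq\re g\leq\kappa$ on the unit circle. For such a function, define $\mu\in[1,\kappa]$, $\rho\in\mathbb R$ and $\eta\geq0$ by
\[
g(1)=\mu(1+\ii\rho),\qquad\eta=l^{-1/2}\sum_{j\geq1}\sqrt j\,|g_j| .
\]
In the games below, $g_j$ describes the effect of a density on the payoffs $j$ periods later. The number $\rho$ measures the long-run asymmetry, and $\eta$ measures the boundary effects at the two ends of the horizon.

\begin{lemma}\label{lem:low}
Fix $n$, $\kappa>1$ and $\nu\in\{1,2,3,4\}$, with $n\geq2$ if $\nu\geq3$. For each $\delta>0$ there are $\rho_0,\eta_0>0$, depending only on $n$, $\kappa$ and $\delta$, with the following property. If $g$ is admissible, $\rho\geq\rho_0$ and $\eta\rho^2\leq\eta_0$, then the $\nu$-th ratio in \eqref{ratios} is at least $(1-\delta)\chi_\nu\rho^2$ for some game in $\mathcal G(n,l,\kappa)$.
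\end{lemma}
\begin{proof}
\textbf{The games.} Let $\Gamma=(g_{m-k})_{m,k\in L}$, where $g_j=0$ for $j<0$. For $w\in\mathbb C^l$,
\[
\re(w^*\Gamma w)=\frac1{2\pi}\int_0^{2\pi}\re g(e^{\ii\vartheta})\,\Big|\sum_mw_me^{\ii m\vartheta}\Big|^2d\vartheta .
\]
So the Hermitian parts of $\Gamma$ and of its entrywise conjugate $\overline\Gamma$ lie between $I$ and $\kappa I$. For $\tau\in[0,1]$, put $\Gamma_\tau=\frac{1+\tau}2\Gamma+\frac{1-\tau}2\overline\Gamma$ and
\begin{equation}\label{p}
p=\Gamma_\tau\otimes\Pi+\Gamma'\otimes(I-\Pi),
\end{equation}
where $\Gamma'=\Gamma$ if $\nu\leq2$ and $\Gamma'=\overline\Gamma$ if $\nu\geq3$. This matrix is causal, $p_{mm}=g_0I$, and its Hermitian part lies between $I$ and $\kappa I$. Its own-market part is $p^\circ=(\frac1n\Gamma_\tau+(1-\frac1n)\Gamma')\otimes I$.

Let $P$ be the lift of $p$ for some $\beta>0$. Write $[w]=\iota(w\ee)$ for $w\in\mathbb C$, and put $\Omega=\|[1]\|^2$. Take $Q=[q]$ with a real number $q\geq0$. Then $Q\geq0$, and $Q$ vanishes on $\Delta_1$, so Lemma \ref{lem:real} provides a game. In each case below, $q$ stays bounded and $\rho\beta$ tends to a positive limit as $\rho\to\infty$. We may thus assume that $\beta\leq1$ and $\eta\leq1$. All implied constants depend only on $n$ and $\kappa$.

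\textbf{Approximate equilibria.} Shifting $\ee\in\mathbb C^l$ by $j$ places in either direction changes it by at most $\sqrt j$ in norm. Hence $\Gamma\ee$ and $\Gamma^\top\ee$ lie within $\eta\|\ee\|$ of $g(1)\ee$. Taking conjugates as well, we obtain
\begin{align*}
\|p\ee-\lambda_{\mathrm N}\ee\|&\leq\eta\|\ee\|,&\lambda_{\mathrm N}&=\mu(1+\ii\tau\rho),\\
\|(p+(p^\circ)^*)\ee-\lambda_{\mathrm M}\ee\|&\leq2\eta\|\ee\|,&\lambda_{\mathrm M}&=\mu\big(2+\ii(1-\tfrac1n)(1+\tau)\rho\big),
\end{align*}
where the second line is for $\nu\geq3$. By the first line, for $w\in\{1,\ii\beta\}$,
\begin{equation}\label{cost}
C([w])=\Omega\big(\mu|w|^2+q\re w+O(\eta)\big).
\end{equation}
Say that $w\in\{1,\ii\beta\}$ is \emph{balanced} for $\lambda$ if $\re(\lambda w+q)=\beta\im(\lambda w+q)$. If $w$ is balanced for $\lambda_{\mathrm N}$, then by \eqref{tie} and (b), $[w]$ solves $\VI(P,Q')$ for some $Q'$ with $\|Q'-Q\|\leq\eta\sqrt\Omega$. By (a), $\|\uN-[w]\|\leq\eta\sqrt\Omega$. Since
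\[
|C(u)-C(v)|\leq\|u-v\|\big(\kappa\|u+v\|+\|Q\|\big),
\]
the shortfall $C(\uN)$ is also given by the right side of \eqref{cost}. In the same way, if $w$ is balanced for $\lambda_{\mathrm M}$, then $C(\uM)$ is given by the right side of \eqref{cost}.

\textbf{Cases $\nu=1,2$.} Take $\tau=1$, $q=0$ and $\beta=1/\rho$. Then $P=P^\circ$, so $\uM=\uO$. The point $1$ is balanced for $\lambda_{\mathrm N}$, and $C(\uO)\leq C([\ii\beta])$. Hence both ratios are at least $(1-O(\eta))/(\beta^2+O(\eta))$, where $\beta^{-2}=\rho^2$.

\textbf{Case $\nu=3$.} Take $\tau=1$, $q=0$ and $\beta^{-1}=(1-\frac1n)\rho$. The point $1$ is balanced for $\lambda_{\mathrm M}$. The ratio is again at least $(1-O(\eta))/(\beta^2+O(\eta))$, now with $\beta^{-2}=\chi_3\rho^2$.

\textbf{Case $\nu=4$.} Take $\tau=\min\{1,\frac{(n-1)^2}{2n-1}\}$ and $\omega=\frac{n-1-\tau}{n}>0$, so that $(1-\frac1n)(1+\tau)=\omega+\tau$. For large $\rho$, let $\beta$ be the smaller root of $\beta^2+2=\omega\rho\beta$, and put $q=\mu(\tau\rho\beta+\beta^2)$. Then $\rho\beta\to2/\omega$ as $\rho\to\infty$, and
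\[
\lambda_{\mathrm N}\ii\beta+q=\mu\beta(\beta+\ii),\qquad\lambda_{\mathrm M}+q=\mu(\omega+\tau)\rho\,(\beta+\ii).
\]
Thus $\ii\beta$ is balanced for $\lambda_{\mathrm N}$, and $1$ is balanced for $\lambda_{\mathrm M}$. Consequently,
\[
\frac1{\rho^2}\cdot\frac{C(\uM)}{C(\uN)}=\frac{1+\tau\rho\beta+\beta^2+O(\eta)}{\rho^2\beta^2+O(\eta\rho^2)}\longrightarrow\frac{\omega(\omega+2\tau)}4
\]
as $\rho\to\infty$ and $\eta\rho^2\to0$. The pair $(\tau,\omega)$ equals $(\frac13,\frac13)$ for $n=2$, $(\frac45,\frac25)$ for $n=3$, and $(1,1-\frac2n)$ for $n\geq4$. In each instance the limit is $\chi_4$.

In all cases it remains to take $\rho_0$ large and $\eta_0$ small.
\end{proof}

\begin{thm}\label{thm:ratio}
For fixed $n\geq1$ and $\kappa>1$, the worst ratios over $\mathcal G(n,l,\kappa)$ satisfy
\[
\lim_{l\to\infty}\frac{\mathcal R_\nu(l)}{(\ln l)^2}=\chi_\nu\,\frac{(\kappa-1)^2}{\pi^2},\qquad\nu=1,2,3,4 .
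\]
\end{thm}
\begin{proof}
If $n=1$, then $\uM=\uO$, so $\mathcal R_3,\mathcal R_4\leq1$, in agreement with $\chi_3=\chi_4=0$. We therefore assume that $n\geq2$ when $\nu\geq3$.

\textbf{Upper bounds.} By Lemma \ref{lem:spec}, $\Lambda_l=\frac{\kappa-1}\pi\ln l+O(1)$. For $\nu=1,2$, combine Lemmas \ref{lem:up}(i) and \ref{lem:norm}. Lemmas \ref{lem:up}(ii) and \ref{lem:norm} give the factor
\[
\frac{(\theta+1-2/n)^2}{4\theta(2-\theta)}\,\Lambda_l^2+O(1+\Lambda_l).
\]
For $\nu=3$ take $\theta=1$. For $\nu=4$ take $\theta=\frac1n$ if $n\leq3$, and $\theta=\frac{n-2}{2n-2}\geq\frac1n$ if $n\geq4$. The coefficient of $\Lambda_l^2$ is then $\chi_\nu$.

\textbf{Lower bounds.} Fix $\delta'\in(0,1)$ and $\vartheta\in(0,\pi/2)$. Put $\varepsilon=l^{\delta'-1}$ and
\[
w=\frac{1-\varepsilon e^{-\ii\vartheta}}{1+\varepsilon e^{-\ii\vartheta}},\qquad
g(\zeta)=\frac{\kappa+1}2+\ii\,\frac{\kappa-1}\pi\log\frac{1+w\zeta}{1-w\zeta},
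\]
with the principal logarithm. We have $1-|w|^2\geq\varepsilon\cos\vartheta>0$. The fraction under the logarithm has positive real part on the closed disc, so $g$ is admissible. Since $\frac{1+w}{1-w}=e^{\ii\vartheta}/\varepsilon$,
\[
\mu=\frac{\kappa+1}2-\frac{(\kappa-1)\vartheta}\pi,\qquad\rho=\frac{(1-\delta')(\kappa-1)}{\pi\mu}\ln l .
\]
Moreover, $|g_j|\leq(\kappa-1)|w|^j/j$ for $j\geq1$, and $\sum_{j\geq1}|w|^j/\sqrt j=O((1-|w|)^{-1/2})$. For fixed $\vartheta$ this gives $\eta=O(l^{-\delta'/2})$. Thus $\rho\to\infty$ and $\eta\rho^2\to0$ as $l\to\infty$, and Lemma \ref{lem:low} yields
\[
\liminf_{l\to\infty}\frac{\mathcal R_\nu(l)}{(\ln l)^2}\geq\chi_\nu\,\frac{(1-\delta')^2(\kappa-1)^2}{\pi^2\mu^2}.
\]
Finally, let $\delta'\to0$ and $\vartheta\to\pi/2$, so that $\mu\to1$.
\end{proof}

\begin{remark}
The games in the lower bounds depend on $l$. They have periods of length one and operator coefficients of norm at most $2\kappa$. The growth also requires that some production choices benefit other firms. Indeed, if $P$ maps nonnegative functions to nonnegative functions, then $\langle Pu,z\rangle\leq2\langle Su,z\rangle$ on $\mathcal U$, and the proof of Lemma \ref{lem:up}(i) gives $C(\uN)\leq4C(\uO)$. This agrees with the bound for sequential routing in \citet{Har}. The model of \citet{GHKY} allows interactions of both signs, as in the cosine graphon of their Example 3.1.
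\end{remark}

\section{Demand with Finite Memory}
In this section we determine how much information the demand must carry for the logarithmic growth to occur. For $1\leq r<l$, let $R^{(r)}$ be the operator obtained from $R$ by keeping only the blocks $R_{mk}$ with $k\leq r<m$.

\begin{defn}
A game has \emph{memory at most $d$} if $\operatorname{rank}P^{(r)}\leq d$ for $1\leq r<l$. We write $\mathcal R_\nu(l,d)$ for the supremum of the $\nu$-th ratio in \eqref{ratios} over such games in $\mathcal G(n,l,\kappa)$.
\end{defn}

Densities chosen before $T_r$ affect later payoffs only through $(X_i(T_r))_{i\in N}$. Hence the memory is at most $d$ whenever the demands reachable at each revision date lie in an affine space of dimension $d$.

The next lemma is a block form of the Hardy inequality with matrix weights, for which the constant $2d$ appears in \citet{Hardy}. Its classical relatives are the weighted inequality of \citet{Muc} and the bound for a time-invariant system by twice the sum of its Hankel singular values \citep{Glo}. We include a direct proof of the form we need.

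\begin{lemma}\label{lem:hardy}
If $R_{mk}=0$ for $k\geq m$, and every $R^{(r)}$ has rank at most $d$ and norm at most $c$, then $\|R\|\leq2dc$.
\end{lemma}
\begin{proof}
Let $v,w\in\mathcal H$ be unit vectors with period components $v_k,w_m$. Divide $[0,1)$ into consecutive half-open intervals of lengths $\|v_1\|^2,\dots,\|v_l\|^2$. Put $\hat v(x)=v_k/\|v_k\|^2$ on the $k$-th interval, if it is nonempty, and $\hat v=0$ outside $[0,1)$. Then $\int\hat v=v$, and Bessel's inequality gives
\begin{equation}\label{bessel}
\int_{\mathbb R}\langle z,\hat v(x)\rangle^2dx\leq\|z\|^2\qquad(z\in\mathcal H).
\end{equation}
Define $\hat w$ in the same way. By Fubini's theorem,
\[
\langle Rv,w\rangle=\int_0^2\int_{\mathbb R}\langle R\hat v(x),\hat w(t-x)\rangle\,dx\,dt .
\]
Fix $t$. For $x$ and $t-x$ in $[0,1)$, let $k(x)$ and $m(x)$ be the periods of $\hat v(x)$ and $\hat w(t-x)$. The integrand vanishes unless $k(x)<m(x)$. If such points exist, let $r$ be the largest value of $k(x)$ among them. Since $k$ is nondecreasing and $m$ is nonincreasing, all these points satisfy $k(x)\leq r<m(x)$. Hence $R$ can be replaced by $R^{(r)}$ in the inner integral. Now $R^{(r)}$ is a sum of at most $d$ rank-one operators, each of norm at most $c$. By \eqref{bessel} and the Cauchy--Schwarz inequality, each of them contributes at most $c$ in absolute value. Integration over $t$ ends the proof.
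\end{proof}

\begin{thm}\label{thm:memory}
If a game in $\mathcal G(n,l,\kappa)$ has memory at most $d$, then
\begin{equation}\label{mem}
W(\uO)-W(\uN)\leq\big(\tfrac14+d^2(\kappa-1)^2\big)\|\uN\|_S^2,\qquad C(\uN)\leq\big(2+4d^2(\kappa-1)^2\big)C(\uO).
\end{equation}
Moreover, let $\kappa>1$ and $\nu\in\{1,2,3,4\}$, with $n\geq2$ if $\nu\geq3$. There are constants $c_1,c_2>0$, depending only on $n$ and $\kappa$, such that for all integers $l\geq1$ and $d\geq0$,
\[
c_1\big(1+\min\{d,\ln l\}\big)^2\leq\mathcal R_\nu(l,d)\leq c_2\big(1+\min\{d,\ln l\}\big)^2 .
\]
\end{thm}
\begin{proof}
\textbf{Upper bounds.} Let $R$ be the strictly lower triangular part of $S$, so that $K=R-R^*$ by \eqref{KS}. We have $R^{(r)}=\frac12P^{(r)}=(S-\frac{\kappa+1}2I)^{(r)}$. This operator has rank at most $d$ and norm at most $\frac{\kappa-1}2$. Lemmas \ref{lem:hardy} and \ref{lem:norm} therefore give
\[
\|K\|\leq\min\{2d(\kappa-1),\Lambda_l\}.
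\]
Now \eqref{mem} follows from \eqref{gain2} and Lemma \ref{lem:up}(i). By Lemma \ref{lem:up}, with $\theta=1$ in part (ii), the first two ratios are at most $2+\|K\|^2$ and the last two are at most $\frac14(2\|K\|+3\kappa)^2$. This gives $c_2$.

\textbf{Lower bounds.} Let $D=\lfloor\min\{\frac d{2n},\ln l\}\rfloor$. The game with $P=I$ and $Q=0$ has memory $0$, and all its ratios equal $1$. It therefore suffices to treat the case where $D$ exceeds a constant depending on $n$ and $\kappa$. Put $r_j=1-2^{-j}$ and
\[
g(\zeta)=\frac{\kappa+1}2+\ii\,\frac{\kappa-1}8\sum_{j=1}^D\frac{2^{-j}\zeta}{1-r_j\zeta}.
\]
Let $|\zeta|=1$ and $y=|\im\zeta|$. If $y=0$, all terms of the sum are real. If $y>0$, we use $|\zeta-r_j|\geq\max\{2^{-j},y\}$ to get
\[
\sum_{j=1}^D\Big|\im\frac{2^{-j}\zeta}{1-r_j\zeta}\Big|=\sum_{j=1}^D\frac{2^{-j}y}{|\zeta-r_j|^2}\leq\sum_{j\in\mathbb Z}\min\Big\{2^jy,\frac1{2^jy}\Big\}\leq4 .
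\]
So $g$ is admissible, and $\rho=\frac{\kappa-1}{4(\kappa+1)}D$. The Taylor coefficients of the $j$-th term of the sum form a geometric distribution with mean $2^j$. By Jensen's inequality and $l\geq e^D$,
\[
\eta\leq\frac{\kappa-1}{8\sqrt l}\sum_{j=1}^D2^{j/2}=O\big((2/e)^{D/2}\big).
\]
For large $D$, Lemma \ref{lem:low} thus gives a game whose $\nu$-th ratio is at least $\frac12\chi_\nu\rho^2$.

It remains to bound the memory of this game. For $m>k$, the matrix \eqref{p} has blocks $p_{mk}=\sum_{j=1}^Dr_j^{m-k}Y_j$, with fixed complex $n\times n$ matrices $Y_j$. Hence $p^{(r)}$ has complex rank at most $nD$, and $P^{(r)}$ has rank at most $2nD\leq d$. Since $D\geq\frac1{4n}\min\{d,\ln l\}$ whenever $D\geq1$, the lower bound follows.
\end{proof}

We close by returning to the Cournot model.

\begin{example}
In Example \ref{ex:cournot}, let $a>0$, $\varsigma_1<0$, $\varsigma_5<0$, $\varsigma_4\leq0$ and $\varsigma_2\varsigma_3\geq-|\varsigma_1\varsigma_4|$. Let $\varsigma_0,\varsigma_6,\varsigma_7$ and the initial demand be bounded. The case $\varsigma_2\varsigma_3<0$, in which present production raises future prices, is included. Each $P_{mm}$ is a combination of the self-adjoint operators $v\mapsto xv$ and $v\mapsto x\langle x,v\rangle_H$, and
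\[
\|u\|_S^2=|\varsigma_5|\int_s^T\!\!\int_a^bxu^2\,dx\,dt+|\varsigma_4|\int_s^Ty^2dt+\frac{\varsigma_2\varsigma_3}2\int_s^T\!\!\int_s^Te^{\varsigma_1|t-t'|}y(t)y(t')\,dt\,dt' .
\]
The Fourier transform of $\frac12e^{\varsigma_1|t|}$ takes values in $(0,1/|\varsigma_1|]$, and $y(t)^2\leq\frac{b^3-a^3}3\|u(t)\|_H^2$. Hence Assumption \ref{as} holds with
\[
\kappa=\frac ba+\frac{b^3-a^3}{3a|\varsigma_5|}\Big(|\varsigma_4|+\Big|\frac{\varsigma_2\varsigma_3}{\varsigma_1}\Big|\Big).
\]
The firms move the demand only by constant functions of $x$, so the memory is at most $1$. By Theorem \ref{thm:memory}, $C(\uN)\leq(2+4(\kappa-1)^2)\,C(\uM)$ for every horizon and every choice of revision dates.
\end{example}

\section{Conclusions}
Under Assumption \ref{as}, we have found the exact worst-case gain from cooperation per unit of market impact for every number of periods. For fixed $n\geq2$ and $\kappa>1$, the shortfall at either of the two equilibria can exceed that at the other by a factor of order $(\ln l)^2$, and we have determined both leading constants. When the memory is at most $d$, the order becomes $(1+\min\{d,\ln l\})^2$.

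Three questions remain open: (i) the exact values of $\mathcal R_\nu(l)$ for finite $l$, since Theorem \ref{thm:ratio} gives only their leading terms; (ii) the best constants in Theorem \ref{thm:memory}; (iii) the corresponding bounds when the cooperating markets use feedback strategies instead of the open-loop strategies of Problem \ref{pM}.

\end{document}
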